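# The price of high order in explicit monotonicity-preserving Runge-Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider explicit $s$-stage Runge-Kutta methods of classical order $p$ which are monotonicity preserving, or strong stability preserving (SSP). Each stage may evaluate either the given operator or a downwind-biased counterpart. The optimal stepsize coefficient $c_{s,p}$ in this class cannot exceed $s$, the value for $s$ forward Euler steps. For $p\ge5$ it has mainly been studied by numerical optimization with few stages.

We bound the gap $s-c_{s,p}$ from both sides, for fixed $p\ge5$ and all sufficiently large $s$. The gap lies between $s^{1-12/(\log_2p-1)}$ and $s^{1-1/(\log_2p+3)}$. Hence the number of stages needed to reach a fraction $1-\delta$ of the efficiency of Euler's method is $\delta^{-\Theta(\log p)}$ as $\delta\to0$. For $p=5$, the lowest order at which downwinding is unavoidable, the gap has the exact order $s^{2/3}$.

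**Key words:** initial value problem, Shu-Osher representation, monotonicity, strong-stability-preserving (SSP), downwinding, Butcher group, Markov chain.

## 1 Introduction.

### 1.1 Monotonic Runge-Kutta processes with sign indicators.

We are concerned with time stepping for the problem

$$U'(t)=F(U(t))\quad(t\ge0),\qquad U(0)=u_0,\tag{1.1}$$

in a real vector space carrying a convex function $\|\cdot\|$. Following Shu & Osher (1988), we suppose that $F$ is accompanied by a downwind-biased operator $\tilde F$, and that for some $\tau_0>0$ and all $v$

$$\|v+\tau_0F(v)\|\le\|v\|,\qquad\|v-\tau_0\tilde F(v)\|\le\|v\|.\tag{1.2}$$

Give each stage $j=1,\dots,s$ a *sign indicator* $\sigma_j=\pm1$. Put $f_j=F$ if $\sigma_j=1$, and $f_j=\tilde F$ if $\sigma_j=-1$. For $r>0$ consider the process

$$y_i=\lambda_{i0}u_{n-1}+\sum_{j=1}^{i-1}\lambda_{ij}\Big[y_j+\sigma_j\frac{\Delta t}{r}f_j(y_j)\Big]\quad(1\le i\le s+1),\qquad u_n=y_{s+1},\tag{1.3}$$

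with $\lambda_{ij}\ge0$ and $\lambda_{i0}+\dots+\lambda_{i,i-1}=1$. It uses $s$ function evaluations. By convexity, $\|u_n\|\le\|u_{n-1}\|$ whenever $0<\Delta t\le r\tau_0$. Its *order* is the classical order of the Runge-Kutta method obtained for $\tilde F=F$. We define

$$c_{s,p}=\sup\{r:\ \text{some process (1.3) with }s\text{ stages has order at least }p\},$$

with $\sup\emptyset=0$.

Ferracina & Spijker (2005, Theorems 2.6 and 3.1) show that nothing is lost by using the special representation (1.3). The number $c_{s,p}$ is the supremum of Kraaijevanger's coefficient $R(|K|)$ over all explicit $s$-stage coefficient matrices $K$ of order $p$ whose columns each have one sign. It is thus the value of the optimization problem of Ruuth & Spiteri (2004), and of the General Procedure III of Ferracina & Spijker for explicit methods.

### 1.2 Earlier work on the optimal coefficient.

One has $c_{s,p}\le s$; see Ketcheson (2011). So the *gap* $s-c_{s,p}$ counts the function evaluations that order $p$ wastes in comparison with Euler's method.

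For $p=3$ and $s=q^2$, Ketcheson (2008) found methods with $r=s-\sqrt s$. For linear constant-coefficient problems without downwinding, Ait-Haddou (2021) bounds the optimal coefficient by zeros of Laguerre polynomials. This gives a gap of order $\sqrt s$ at every fixed order $p\ge3$.

For nonlinear problems, an explicit process with all $\sigma_j=1$ has order at most four (Kraaijevanger 1991). Fifth-order methods with downwinding and at most ten stages were computed by Ruuth & Spiteri (2004) and Ruuth (2006). Higueras, Ketcheson & Kocsis (2018) proved that, with downwinding, the coefficient is at most $(s(s-1)\cdots(s-p+1))^{1/p}$. This forces only a bounded gap.

The conjectures of Ferracina & Spijker on implicit methods of orders two and three were recently settled by Weng, Yu & Zhu (2026) and by Gottlieb et al. (2026). Both papers read the Shu-Osher coefficients as transition probabilities of a Markov chain. We shall use the same interpretation.

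### 1.3 The main results.

**Theorem 1.1.** *For every $p\ge5$ there is an $s_0$ such that*

$$s^{\,1-12/(\log_2p-1)}\ \le\ s-c_{s,p}\ \le\ s^{\,1-1/(\log_2p+3)}\qquad(s\ge s_0).$$

**Theorem 1.2.** *There is a constant $C$ such that, for all sufficiently large $s$,*

$$C^{-1}s^{2/3}\le s-c_{s,5}\le Cs^{2/3}.$$

Thus the square-root law of the linear theory fails from order five onwards. No fixed power $s^\alpha$ with $\alpha<1$ can replace it at all orders.

Let $s_p(\delta)$ be the least $s$ with $c_{s,p}\ge(1-\delta)s$. Repeating a method $\mu$ times shows that $c_{\mu s,p}\ge\mu c_{s,p}$. The lower bounds therefore give $c_{s,p}<s$ for every $s$, so that $s_p(\delta)\to\infty$ as $\delta\to0$. We obtain the following.

**Corollary 1.3.** *For fixed $p\ge5$ and all sufficiently small $\delta>0$,*

$$\delta^{-(\log_2p-1)/12}\le s_p(\delta)\le\big\lceil\delta^{-(\log_2p+3)}\big\rceil.$$

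*Moreover, $s_5(\delta)$ has the exact order $\delta^{-3}$.*

These results are asymptotic, and we do not estimate $s_0$. The constant 12 has not been optimized. For $p\le2^{37}$ the better lower bound comes from Theorem 1.2, since $c_{s,p}\le c_{s,5}$.

### 1.4 Outline of the rest of the paper.

Section 2 constructs methods which give the two upper bounds on the gap. Section 3 analyses the Markov chain of a process (1.3). The lower bound of Theorem 1.1 is proved in Section 4, and that of Theorem 1.2 in Section 5. Section 6 lists some open questions.

We write $a\lesssim b$, or $a=O(b)$, for an estimate whose constant depends only on $p$ and on the constants in the stated hypotheses. We write $a\asymp b$ if also $b\lesssim a$.

## 2 Constructing methods with a small gap.

### 2.1 The cost of a B-series.

Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_p$, where $\mathfrak g_k$ is spanned by the rooted trees with $k$ vertices. We identify trees with elementary differentials, and write $x$ for the tree corresponding to $F$. Terms of degree greater than $p$ are always dropped. We write $u_k$ for the part of $u$ of degree $k$, and put $\mathfrak i_k=\bigoplus_{l\ge k}\mathfrak g_l$.

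Define $u\triangleright v=v'u$ and $[u,v]=u\triangleright v-v\triangleright u$. Then $x$ generates $\mathfrak g$ under $\triangleright$ (Chapoton & Livernet 2001), and

$$[u,v]\triangleright w=u\triangleright(v\triangleright w)-v\triangleright(u\triangleright w).\tag{2.1}$$

The truncated B-series $1+u$, with $u\in\mathfrak g$, form the Butcher group $G$; see Hairer, Lubich & Wanner (2006, Chapter III). The product $gh$ means first $g$, then $h$. It is affine in $h$, and $(1+u)(1+v)=1+u+v+u\triangleright v+O(|u|^2|v|)$.

The group $G$ is nilpotent, with Lie algebra $\mathfrak g$. The time-one flow $\exp u=1+u+\frac12u\triangleright u+\frac16u\triangleright(u\triangleright u)+\cdots$ is a polynomial bijection from $\mathfrak g$ to $G$. Multiplying degree $k$ by $t^k$, where $t\neq 0$, defines an affine automorphism $D_t$ of $G$.

Let $\operatorname{cost}(g)$ be the least number of stages of a process (1.3), with $\Delta t/r=1$ and $\tilde F=F$, whose B-series is $g$. It is $\infty$ if there is no such process. Clearly:

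- the cost of a product, or of a convex combination, is at most the sum of the costs;
- if $r>0$ and $\operatorname{cost}(\exp(rx))\le s$, then $c_{s,p}\ge r$.

### 2.2 Cheap corrections.

The first lemma uses the saturation technique of control theory; cf. Jurdjevic & Kupka (1981). Convexity supplies the operation $u\mapsto u\triangleright u$.

**Lemma 2.1.** *Let $S\subset G$ be closed, convex and closed under products. If $S$ contains $\exp(\pm tx)$ and $\exp(-t\,x\triangleright x)$ for all $t\ge0$, then $S=G$.*

*Proof.* 1. Let $\mathcal C$ be the closed convex cone generated by $S-1$. For $g\in S$, $t\ge0$ and $u=t(g-1)$, we have $(1+u/n)^n\in S$ for large $n$. Hence $\exp\mathcal C\subset S$. Group commutators now show that $\mathcal H=\mathcal C\cap(-\mathcal C)$ is a Lie algebra.

For $u\in\mathcal H$ put $w=u\triangleright u$. Then $S$ contains

$$a_\varepsilon=\tfrac12\big(\exp(\varepsilon u)+\exp(-\varepsilon u)\big)=1+\tfrac{\varepsilon^2}2w+\tfrac{\varepsilon^4}{24}u\triangleright(u\triangleright w)+O(\varepsilon^6),$$

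so $w\in\mathcal C$. In particular, $x$ and $x\triangleright x$ belong to $\mathcal H$.

2. Consider the linear space $\mathcal N=\{u\in\mathcal H:u\triangleright\mathcal H\subset\mathcal H\}$. Suppose that $u$ and $u\triangleright u$ lie in $\mathcal H$. For $v\in\mathcal H$ and real $\varepsilon$, we have $(u+\varepsilon v)\triangleright(u+\varepsilon v)-u\triangleright u\in\mathcal C$. Dividing by $|\varepsilon|$ and letting $\varepsilon\to\pm0$ gives $u\triangleright v+v\triangleright u\in\mathcal H$. Adding $[u,v]$, we see that $u\in\mathcal N$. In particular, $x\in\mathcal N$.

3. Let $u\in\mathcal N$. Then $w=u\triangleright u$ and $u\triangleright(u\triangleright w)$ lie in $\mathcal H$, and $S$ contains

$$\exp(-\tfrac{\varepsilon^2}2w)\,a_\varepsilon=1+\varepsilon^4\big(\tfrac1{24}u\triangleright(u\triangleright w)-\tfrac18w\triangleright w\big)+O(\varepsilon^6).$$

So $-w\triangleright w\in\mathcal C$. Part 1 gives $w\triangleright w\in\mathcal C$, and Part 2 then gives $w\in\mathcal N$.

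By polarization, $\mathcal N$ is closed under $u\triangleright v+v\triangleright u$. By (2.1), it is closed under brackets. It is therefore closed under $\triangleright$, and equals $\mathfrak g$. ∎

**Lemma 2.2.** *If $n\ge1$ and $|u_k|\lesssim n^k$ for all $k$, then $\operatorname{cost}(1+u)\lesssim n^2$.*

*Proof.* Let $S$ be the set of limits of sequences $D_{1/n}g_n$ with $\operatorname{cost}(g_n)=O(n^2)$. It is convex and closed under products. The choices

$$g_n=(1\pm x)^{\lfloor tn\rfloor},\qquad g_n=\big((1+x)(1-x)\big)^{\lfloor tn^2\rfloor}$$

give the limits $\exp(\pm tx)$ and $\exp(-t\,x\triangleright x)$. By Lemma 2.1, $S$ is dense in $G$.

The elements $D_{1/n}(1+u)$ in question lie in a fixed compact set. Choose a simplex with vertices in $S$ which contains this set in its interior. For large integers $n$, the set still lies in the convex hull of the $n$-th approximations of the vertices. Applying $D_n$ proves the lemma for these $n$. The other values follow by increasing $n$. ∎

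For $n\ge1$, consider the elements $nx$ and $n^{k/2}\tau$, where $\tau$ is a tree with $k\ge2$ vertices. We call these elements and all their iterated brackets *generators*. Let $\mathfrak B(n)$ be the symmetric convex hull of the generators; compare the balls of Nagel, Stein & Wainger (1985).

Since $[\mathfrak B(n),\mathfrak B(n)]\subset\mathfrak B(n)$, the Baker-Campbell-Hausdorff formula shows that a bounded number of factors in $\exp O(\mathfrak B(n))$ has its product in $\exp O(\mathfrak B(n))$. The generators are homogeneous, and counting powers of $n$ gives, for $m\ge1$,

$$m\mathfrak B(n)\subset\mathfrak B(mn),\qquad m\big(\mathfrak B(n)\cap\mathfrak i_k\big)\subset\mathfrak B(m^{2/k}n).\tag{2.2}$$

**Lemma 2.3.** *If $u\in O(\mathfrak B(n))$, then $\operatorname{cost}(\exp u)\lesssim n$.*

*Proof.* For bounded multiples of $n^{k/2}\tau$ this follows from Lemma 2.2. For bounded multiples of $nx$, use $O(n)$ factors $\exp(tx)$ with $|t|\le1$, each of bounded cost.

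The free nilpotent Lie group of step $p$ on two generators is generated by the two corresponding one-parameter subgroups. Hence $\exp(u+v)$ and $\exp[u,v]$ are fixed finite products of factors $\exp(\alpha u)$ and $\exp(\beta v)$, with $\alpha,\beta$ depending only on $p$. The estimate therefore passes to brackets and sums. ∎

### 2.3 Proof of the upper bound in Theorem 1.1.

The following lemma doubles the degree of the leading error.

**Lemma 2.4.** *Let $g=\exp(Tx+e)$, with $T\ge1$, $k\ge3$ and $e\in\mathfrak i_k\cap O(\mathfrak B(T))$. For every integer $m\ge1$ there is a $g'=\exp(pmTx+e')$ with*

$$e'\in\mathfrak i_{2k}\cap O(\mathfrak B(mT)),\qquad\operatorname{cost}(g')\le pm\operatorname{cost}(g)+O(m^{2/k}T).$$

*Proof.* Let $w_0,\dots,w_p$ be the weights of the interpolatory quadrature on $[0,p]$ with nodes $0,\dots,p$. Put

$$h_i=\exp(-mw_ie),\qquad g'=h_0g^mh_1g^m\cdots g^mh_p.$$

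The cost estimate and $e'\in O(\mathfrak B(mT))$ follow from (2.2) and Lemma 2.3.

Modulo $\mathfrak i_{2k}$, the ideal $\mathfrak i_k$ is abelian. With $P(t)=\exp(t\operatorname{ad}(mTx))\,me$, we therefore have $g^m\equiv\exp\big(\int_0^1P\big)\exp(mTx)$. Moving all factors $\exp(mTx)$ to the right gives

$$g'\equiv\exp\Big(\int_0^pP-\sum_iw_iP(i)\Big)\exp(pmTx).$$

The first factor equals $1$, because $P$ is a polynomial of degree less than $p$. ∎

We start from the $q^2$-stage method of Ketcheson (2008, Theorem 3). With $E=1+x$ it reads

$$B_q=E^{(q-1)(q-2)/2}\cdot\frac{q+(q-1)E^{2q-1}}{2q-1}\cdot E^{q(q-1)/2}.\tag{2.3}$$

It has order three, with $r=q^2-q$. Each of its three factors has its logarithm in $O(\mathfrak B(q^2))$. Hence

$$B_q=\exp(Tx+e),\qquad T=q^2-q,\qquad e\in\mathfrak i_4\cap O(\mathfrak B(T)).\tag{2.4}$$

Apply Lemma 2.4 for $\nu=1,\dots,J$, where $J=\lfloor\log_2p\rfloor-1$, with $k=2^{\nu+1}$ and $m=\lceil q^{1/(1-2^{-\nu})}\rceil$. At each step $m^{2/k-1}\le1/q$, and at the end the error lies in $\mathfrak i_{2^{J+2}}=0$. We obtain

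$$\operatorname{cost}(\exp(T_qx))\le T_q(1+C/q),\qquad T_q\asymp q^\beta,\qquad\beta=2+J+\sum_{\nu=1}^J\frac1{2^\nu-1}<\log_2p+3.$$

Also $T_{q+1}/T_q=1+O(1/q)$. Given a large $s$, take the largest $q$ with $T_q(1+C/q)\le s$. Then $s-c_{s,p}\lesssim s^{1-1/\beta}$, which proves the upper bound. ∎

### 2.4 Proof of the upper bound in Theorem 1.2.

Let $p=5$. Then $\exp\rho=1+\rho$ for $\rho\in\mathfrak i_4$, and such elements multiply by addition. Let $\chi(u)$ be the coefficient of $F'F'F'F$ in $u$. It vanishes on brackets.

1. *Processing*, in the sense of Butcher (1969). In (2.4), $e$ is a bounded combination of generators of $\mathfrak B(q^2)$ of degrees four and five. Those not of the form $\pm[q^2x,w]$ have size $O(q^4)$ in degree four and $O(q^6)$ in degree five. Thus $e=[Tx,u]+e'$, where

$$u\in\mathfrak i_3\cap O(\mathfrak B(q^2)),\qquad|e_4'|\lesssim q^4,\qquad|e_5'|\lesssim q^6.$$

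Consequently $\exp(u)B_q^{\,q}\exp(-u)=\exp(qTx+qe')$, at cost $q^3+O(q^2)$.

The number $\chi(e')=\chi(e)$ is the coefficient of $z^4$ in the logarithm of the stability polynomial of (2.3). For $z=\zeta/q$, the middle factor tends to $e^\zeta\cosh\zeta$, while the outer factors contribute $O(q^2)$ to this coefficient. So $\chi(e')/q^4\to-1/12$.

By the symmetric Baker-Campbell-Hausdorff formula,

$$\exp(qTx+qe')\,(1-2qe')\,\exp(qTx+qe')=\exp(2qTx).$$

It suffices to show that $\operatorname{cost}(1-2qe')\lesssim q^2$. For then $r=2q^3-2q^2$ is attained with $2q^3+O(q^2)$ stages, and the bound follows for all large $s$.

2. *Corrections with small weight.* Let $\mathcal A\subset\mathfrak g_4\times\mathfrak g_5$ be the set of limits, as $q\to\infty$, of pairs $(q^{-5}\rho_4,q^{-7}\rho_5)$ with $\rho\in\mathfrak i_4$ and $\operatorname{cost}(1+\rho)=O(q^2)$. Products and averaging with $1$ show that $\mathcal A$ is a convex cone. By Lemma 2.3 it contains $[x,\mathfrak g_3]\times\{0\}$.

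Let $S_0$ be the smallest convex subset of $G$ which is closed under products and contains $\exp(tx)$ for all real $t$. Each $g\in S_0$ is a limit of $D_{1/n}g^{(n)}$ with $\operatorname{cost}(g^{(n)})=O(n)$. Put $h=1+q^{-3}(g^{(q^2)}-1)$. Its cost is $O(q^2)$, and $h_k=q^{2k-3}(g_k+o(1))$.

By Lemma 2.2, $1-h_1-h_2-h_3$ also has cost $O(q^2)$. Averaging it with $h$ gives $1+\frac12(h_4+h_5)$. Hence $(g_4,g_5)\in\mathcal A$.

3. *The cone $\mathcal A$ contains the half-space $\chi>0$.* Let a linear functional $(\alpha_4,\alpha_5)$ be nonnegative on $\mathcal A$. Since $D_tS_0=S_0$ for all real $t\ne0$, we have $\alpha_5(g_5)=0$ and $\alpha_4(g_4)\ge0$ on the closure of $S_0$.

The span of $S_0-1$ contains $x$. It is closed under $\triangleright$, as one sees by differentiating $(1+\varepsilon u)(1+v)$ at $\varepsilon=0$, for $u,v\in S_0-1$. It thus equals $\mathfrak g$, and $\alpha_5=0$.

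As in Part 1 of the proof of Lemma 2.1, the closure of $S_0$ contains $\exp y$ for $y=x\triangleright x$. The part of degree four of $\exp(-tx)\exp(y)\exp(tx)\exp(x)$ is

$$\tfrac12t^2[x,[x,y]]-t\,[x,y]\triangleright x+(\text{terms independent of }t).$$

Since $\alpha_4$ vanishes on $[x,\mathfrak g_3]$, it must also vanish on $[x,y]\triangleright x=F'F''(F,F)$. Now

$$[x,F'F'F]=F''(F,F'F)+F'F''(F,F),$$
$$[x,F''(F,F)]=F'''(F,F,F)+2F''(F,F'F)-F'F''(F,F).$$

So $\alpha_4$ is a multiple of $\chi$, and the choice $g=\exp x$ shows that the multiple is nonnegative. By duality and convexity, $\mathcal A$ contains the open half-space $\chi>0$.

4. For large $q$, the pairs $(-2q^{-4}e_4',-2q^{-6}e_5')$ stay in a compact subset of this half-space. Enclose that subset in the interior of a polytope with vertices in $\mathcal A$. The convex hull argument of Lemma 2.2 gives $\operatorname{cost}(1-2qe')\lesssim q^2$. ∎

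## 3 The Markov chain of a Shu-Osher process.

### 3.1 Paths and losses.

Given (1.3), consider the chain on $\{0,\dots,s+1\}$ which moves from $i\ge1$ to $j<i$ with probability $\lambda_{ij}$, and stops at $0$. We write $\mathbb P_i,\mathbb E_i$ for paths started at $i$, and omit the subscript for $i=s+1$. Put

$$a_{ij}=\sigma_j\mathbb P_i(j\text{ is visited})\quad(1\le j<i),\qquad c_i=\sum_ja_{ij},\qquad\pi_j=\mathbb P(j\text{ is visited}),$$

with $a_{ij}=0$ for $j\ge i$. Conditioning on the first move shows that $(a_{ij}/r)$ is the Runge-Kutta matrix of (1.3). In particular $c_{s+1}=r$.

At a stage $j$ below its starting point, a path has the *loss* $\ell_j=1-\sigma_j$ if it visits $j$, and $\ell_j=1$ otherwise. At all other integers $\ell_j=0$. We write $L_I=\sum_{j\in I}\ell_j$. The total loss $L$ satisfies $\mathbb EL=s-r$.

Let $Y\ge0$ be a nondecreasing function of the losses. The Markov property gives

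$$\mathbb E_iY\le\mathbb EY/\pi_i,\qquad|a_{ij}|\le\pi_j/\pi_i.\tag{3.1}$$

Stages with $\pi_j=0$ are omitted from all sums involving the $a_{ij}$.

Call $j$ *good* if $\mathbb E\ell_j\le\frac14$, and *bad* otherwise. An interval $I$ contains at most $4\mathbb EL_I$ bad stages. A good stage has $\sigma_j=1$ and $\pi_j\ge\frac34$. If $j<t$ are both good, then $a_{tj}\ge\frac12$.

With $\gamma=1/(4p)$, define the *radius* of a path at $t$ by

$$\Delta_t=\max\{D\in\mathbb Z,\ D\ge0:\ L_{[t-D,t)}\ge\gamma D\}.$$

Let $j\le t$, and take at most $2p$ paths started at states $\ge j$. Their *meeting point* $J$, the largest state below $j$ on all of them, satisfies

$$t-J\le1+2(t-j)+\max\Delta_t,\tag{3.2}$$

where the maximum is over the paths. Indeed, let $D$ be the right-hand side. Each path misses fewer than $\gamma D$ stages in $[t-D,j)$, and this interval has more than $2p\gamma D$ elements. So it contains $0$ or a common stage.

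If the paths are independent, then given their parts down to $J$, they continue as independent chains started at $J$.

### 3.2 Cumulants.

The stability polynomial of stage $i$, in the variable belonging to the step $\Delta t/r$, is

$$\varphi_i(z)=\mathbb E_i\prod_{j\text{ visited}}(1+\sigma_jz),\qquad\varphi_0=1.$$

Write $\log\varphi_i(z)=\sum_{k\ge1}\psi_k(i)z^k$, so that $\psi_1(i)=c_i$. The next lemma says that, apart from a linear drift and controlled errors, $(-1)^k\psi_k$ increases by the $k$-th moment of the loss. Its proof uses the roots-of-unity formula of Good (1975).

**Lemma 3.1.** *For $1\le k\le p$ and stages $j<t$, put*

$$D_k(j,t)=(-1)^kk\big(\psi_k(t)-\psi_k(j)\big)+t-j,\qquad N=\mathbb E_tL_{[j,t)}^k,\qquad B=1+\mathbb E_t\Delta_j^k+\mathbb E_j\Delta_j^k.$$

*Then $|D_k(j,t)|\lesssim N+B$. For $k\ge2$ one also has*

$$D_k(j,t)\ge N/k!-O\big(B+(\mathbb E_tL_{[j,t)})^k\big).$$

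*Proof.* Let $\omega$ be a primitive $k$-th root of unity. For every $i$,

$$\prod_{\nu=1}^k\varphi_i(\omega^\nu z)=1+k\psi_k(i)z^k+O(z^{k+1}).$$

Take $k$ paths from $t$ and $k$ paths from $j$, all independent, with meeting point $J<j$. For $i=j,t$, let $w_i$ be the coefficient of $z^k$ in $\prod_\nu\prod_l(1+\sigma_l\omega^\nu z)$, where $l$ runs through the stages in $[J,i)$ on the $\nu$-th path from $i$. The Markov property gives $k\psi_k(i)=\mathbb E[w_i+k\psi_k(J)]$, whence

$$k\big(\psi_k(t)-\psi_k(j)\big)=\mathbb E[w_t-w_j],\qquad|w_i|\le\big(k(i-J)\big)^k.\tag{3.3}$$

Put $U=j-J\ge1$. By (3.2) with $t$ replaced by $j$, we have $\mathbb EU^k\lesssim B$.

Let $L^{(\nu)}$ be the loss in $[j,t)$ of the $\nu$-th path from $t$, and let $\Lambda=\sum_\nu L^{(\nu)}$. Since $\prod_\nu(1+\omega^\nu z)=1-(-z)^k$, the product defining $w_t$ equals

$$\big(1-(-z)^k\big)^{t-j}\exp\Big(-z\sum_\nu\omega^\nu L^{(\nu)}+O(U)z+O(\Lambda+U)z^2+O(\Lambda+U)z^3+\cdots\Big).$$

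Therefore

$$D_k(j,t)=\frac1{k!}\mathbb E\Big(\sum_\nu\omega^\nu L^{(\nu)}\Big)^k+O\big(\mathbb E[(\Lambda+U)^{k-1}U]\big).$$

In the first expectation, the pure powers contribute $kN$. By independence and log-convexity of moments, the mixed terms are $O(N^{(k-1)/k}\,\mathbb E_tL_{[j,t)})$. Young's inequality gives both assertions. ∎

### 3.3 Error functions.

Let $\mathcal E$ be the smallest family of functions of the stage index, with degrees, such that:

- $\psi_k\in\mathcal E$ has degree $k$, for $k\ge2$;
- $\mathcal E$ is closed under products, with degrees adding;
- for $g\in\mathcal E$ and $l\ge0$, the function $(A_lg)(i)=\sum_ja_{ij}(c_i-c_j)^lg(j)$ belongs to $\mathcal E$ and has degree $\deg g+l+1$.

There are finitely many members of each degree. Each is a homogeneous polynomial in the elementary weights of the stage.

For the exact flow, summation against $a_{ij}$ is replaced by integration over $[0,c]$, and $\varphi(z)=e^{cz}$. There all members of $\mathcal E$ vanish. The order conditions therefore imply, for a process of order $p$,

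$$\psi_k(s+1)=0\quad(2\le k\le p),\qquad\sum_j\sigma_j\pi_jc_j^lg(j)=0\quad(g\in\mathcal E,\ \deg g+l+1\le p).\tag{3.4}$$

The following lemma controls the errors at all earlier stages, however rarely they are visited, by the errors at one good stage.

**Lemma 3.2.** *Let $t$ be good, $\rho\ge1$, $2\le d\le p$ and $\mathbb E\Delta_t^d\lesssim\rho^d$. Put*

$$u_j=\rho\,\pi_j^{-1/d}+t-j,\qquad V_k=\max\Big\{1,\ \max_{g\in\mathcal E,\ \deg g\le k}|g(t)|\rho^{-\deg g}\Big\}.$$

*Then, for all $j\le t$ with $\pi_j>0$ and all $g\in\mathcal E$ of degree $k<d$,*

$$|c_j-c_t|\lesssim u_j,\qquad|g(j)|\lesssim V_ku_j^k.$$

*Proof.* Let $j<t$. By (3.1) and (3.2), the meeting point of paths from $j$ and $t$ satisfies $\mathbb E(t-J)^d\lesssim u_j^d$. So (3.3) proves the assertions for $c$ and for the $\psi_k$.

We proceed by induction on the degree. Products are covered because $V_kV_l\le V_{k+l}$. For a function $A_lg$ of degree $k$, write

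$$(A_lg)(j)=\sum_ia_{ti}(c_j-c_i)^lg(i)+\sum_i(a_{ji}-a_{ti})(c_j-c_i)^lg(i).$$

The first sum is $\sum_n\binom ln(c_j-c_t)^n(A_{l-n}g)(t)=O(V_ku_j^k)$.

For the second sum, use one path from $j$ and one from $t$. Below their meeting point they have the same law, so

$$|a_{ji}-a_{ti}|\le\mathbb P(J\le i)\lesssim\big(u_j/(t-i)\big)^d.$$

Also $|a_{ji}-a_{ti}|\lesssim\min(1,\pi_i/\pi_j)$. Together these give $|a_{ji}-a_{ti}|\lesssim(1+u_i/u_j)^{-d}$. By the induction hypothesis, the second sum is bounded by a constant times

$$V_ku_j^{k-1}\sum_i(1+u_i/u_j)^{k-1-d}.$$

This is $O(V_ku_j^k)$, since $u_i\ge t-i$ and $d-k+1\ge2$. ∎

## 4 The lower bound in Theorem 1.1.

The idea is as follows. A process with a small gap which is accurate on some length scale must contain a stretch which is accurate on a much smaller scale. Each passage to a smaller scale divides the available degree by a constant. Euler steps prevent accuracy on the smallest scales, so the number of passages is limited.

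### 4.1 The induction hypothesis.

Put $n=\lfloor(\log_2p-1)/6\rfloor$, so that $2\cdot64^n\le p$, and let $\eta=s^{-1/(n+1)}$. Since $2/(n+1)<12/(\log_2p-1)$, it suffices to show that $s-r>\eta^2s$ for every process of order $p$ with $s$ large.

Suppose that this fails for a sequence of processes with $s\to\infty$. Concatenate $\lceil\eta^{-2}\rceil$ steps of the process, and regard the result as one process (1.3). The notation of Section 3 will now refer to this long process.

We say that $S(R,d)$ holds if there is an interval $I$ of stages, with $|I|\gtrsim R/\eta^2$, such that:

- **(a)** $\mathbb EL_I^d\lesssim R^d$;
- **(b)** $\mathbb E\Delta_t^d\lesssim R^d$ for all $t\in I$;
- **(c)** $|g(t)|\lesssim R^{\deg g}$ for all good $t\in I$ and all $g\in\mathcal E$ with $\deg g\le d$.

*The property $S(s,d)$ holds for $d\le p$.* Take for $I$ the set of all stages. The losses of the individual steps are independent, lie in $[0,2s]$, and have mean at most $\eta^2s$. Hence $\mathbb E\exp(L_I/2s)\lesssim1$, which gives (a). Property (b) follows from $\Delta_t\le L_I/\gamma$.

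By (3.4) and induction on the degree, completed steps contribute nothing to an error function of degree at most $p$. So $g(t)$ has the same value as in a single step, where $\sum_j|a_{ij}|\le s$. This gives (c).

Whenever $S(R,d)$ holds, Lemma 3.1 with $k=1$ gives

$$c_t-c_j=t-j+O(R)\qquad(j,t\in I\text{ good}).\tag{4.1}$$

### 4.2 Localized order conditions.

**Lemma 4.1.** *Assume $S(R,d)$, with $R\geq1$ and $d\le p$, and put $T=R/\eta$. Let $t'<t$ be good stages in $I$ with $t-t'\lesssim T$. Let $b$ be even, and put*

$$\theta_j=T^{-2b}(c_j-c_{t'})^b(c_t-c_j)^b\ge0.$$

*If $g\in\mathcal E$ has degree $k$ and $k+2b+2\le d$, then*

$$\Big|\sum_{t'\le j<t}a_{tj}\theta_jg(j)\Big|\lesssim\eta^bR^{k+1}.$$

*Proof.* Expanded in powers of $c_t-c_j$, the weight $\theta_j$ involves only the exponents $l=b,\dots,2b$, with coefficients $O(T^{-l})$. By (c), applied to the functions $A_lg$, we get $|\sum_ja_{tj}\theta_jg(j)|\lesssim\eta^bR^{k+1}$. The same holds with $a_{t'j}$ in place of $a_{tj}$.

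It remains to estimate $\sum_{j<t'}(a_{tj}-a_{t'j})\theta_jg(j)$. Put $u_j=R\pi_j^{-1/d}+t'-j$. Paths from $t$ and $t'$ meet within distance $1+\max\Delta_{t'}$ below $t'$. With (b) and (3.1), this gives $|a_{tj}-a_{t'j}|\lesssim(R/u_j)^d$.

Lemma 3.2 gives $|g(j)|\lesssim u_j^k$ and $\theta_j\lesssim\eta^b(u_j/R)^{2b}$. The sum is therefore bounded by a constant times

$$\eta^bR^k\sum_j(u_j/R)^{k+2b-d}\lesssim\eta^bR^{k+1}.\qquad∎$$

### 4.3 Passing to a smaller scale.

**Lemma 4.2.** *Let $d=64d'\le p$, with $d'\ge2$, and let $R\ge\eta^{-2}$. Then $S(R,d)$ implies $S(\eta R,d')$.*

*Proof.* Put $m=\eta R$, $T=R/\eta$ and $h=8d'$. Then $T=m/\eta^2\le m^3$.

By (a) and the pigeonhole principle, $I$ contains an interval $W$ with $|W|\asymp T$ and $\mathbb EL_W\lesssim m$. It has only $O(m)$ bad stages. For an interval $Z$, let $\lambda Z$ denote the concentric interval that is $\lambda$ times as long.

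We first reduce the moments of the loss (Parts 1 to 3), and then the error functions (Part 4).

1. *Averages of $\psi_k$ are small.* Let $h\le k<2h$, and let $Z\subset W$ be an interval with $|Z|\gtrsim T$. We claim that there is a signed measure $\mu$ on $Z$, of total mass one, such that

$$|\mu(j)|\lesssim\pi_j/T,\qquad\mu(j)\ge0\ \text{ for good }j,\qquad\Big|\sum_j\mu(j)\psi_k(j)\Big|\lesssim m^k.\tag{4.2}$$

Choose good $t',t\in Z$ within $O(m)$ of its ends. Apply Lemma 4.1 to $\psi_k$, with $b=2h$. The resulting bound is $O(Tm^k)$.

We use Lemma 3.2 at $t$, with $\rho=R$. A stage with $\pi_j<\eta^d$ has $u_j\lesssim R\pi_j^{-1/d}$, and so

$$\pi_j\theta_j|\psi_k(j)|\lesssim\pi_j\big(\eta\pi_j^{-1/d}\big)^{2b+k}T^k\le\eta^dT^k\le m^k.$$

These stages can thus be discarded. The remaining stages have $\theta_j\lesssim1$.

By (4.1), the remaining weights $a_{tj}\theta_j$ have a sum $\asymp T$, to which the bad stages contribute $O(m)$. Normalizing the weights gives $\mu$.

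2. *A recursion for the moments.* Let $h\le k<2h$, $|Z|\gtrsim T$ and $5Z\subset W$. We show that

$$\mathbb EL_Z^k\lesssim m^k+T^{-1}\mathbb EL_{5Z}^{k+1}.\tag{4.3}$$

Take measures $\mu_1,\mu_2$ as in (4.2) on the lower and upper thirds of $3Z$. Since $T\le m^k$,

$$\Big|\sum_{j,t}\mu_1(j)\mu_2(t)D_k(j,t)\Big|\lesssim m^k.$$

Suppose that $j$ and $t$ are both good. Couple a path from the top with a path from $t$, so that they coincide below their meeting point. This shows that $\mathbb EL_Z^k\lesssim\mathbb E_tL_Z^k+1+\mathbb E\Delta_t^k$. By Lemma 3.1, there is a constant $c>0$ with

$$D_k(j,t)\ge c\,\mathbb EL_Z^k-O\big(m^k+\mathbb E\Delta_j^k+\mathbb E\Delta_t^k\big).$$

These pairs have nonnegative weights $O(T^{-2})$, of total mass $1-o(1)$.

There are $O(mT)$ other pairs. For each of them, Lemma 3.1 and (3.1) give

$$|\mu_1(j)\mu_2(t)D_k(j,t)|\lesssim T^{-2}\big(\mathbb EL_{3Z}^k+1+\mathbb E\Delta_j^k\big).$$

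Consequently,

$$\mathbb EL_Z^k\lesssim m^k+\frac mT\,\mathbb EL_{3Z}^k+\frac1T\sum_{j\in3Z}\mathbb E\Delta_j^k.$$

For the middle term, use $mL^k\le m^{k+1}+L^{k+1}$. For the last term, (b) gives

$$\mathbb E\big[\Delta_j^k;\ \Delta_j>|Z|\big]\lesssim R^dT^{k-d}\le m^k.\tag{4.4}$$

If $0<\Delta_j\le|Z|$, then $\Delta_j\le L_{5Z}/\gamma$. There are at most $L_{5Z}/\gamma$ such $j\in3Z$. To see this, select disjoint intervals $[j-\Delta_j,j)$ greedily from the top. Their translates by one cover all such $j$, and their total length is at most $L_{5Z}/\gamma$. This proves (4.3).

3. *Properties (a) and (b).* Choose $Z$ with $|Z|\asymp T$ and $5^hZ\subset W$. Iterating (4.3) for $k=h,\dots,2h-1$ gives

$$\mathbb EL_Z^h\lesssim m^h+T^{-h}\mathbb EL_I^{2h}\lesssim m^h+(R^2/T)^h\lesssim m^h.$$

Let $Z'$ be the middle third of $Z$. Splitting at $\Delta_i=|Z'|$, as in (4.4), we also obtain $\mathbb E\Delta_i^h\lesssim m^h$ for all $i\in Z'$.

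4. *Property (c).* Put $M=Hm$, where $H$ is a large constant to be chosen. Until then, all implied constants are independent of $H$. For large $s$ we have $M\le R$. Define

$$\Phi(j)=\sum_{g\in\mathcal E,\ \deg g\le d'}g(j)^2M^{-2\deg g}.$$

Choose good $t',t\in Z'$ within $O(m)$ of its ends, and let $b=2d'+2$. Lemma 4.1, applied to the functions $g^2$, gives

$$\Big|\sum_{t'\le j<t}a_{tj}\theta_j\Phi(j)\Big|\lesssim\eta^{b-2d'}R\le m.\tag{4.5}$$

Let $\Sigma$ be the sum of $\theta_i\Phi(i)$ over the good $i\in[t',t)$. We claim that

$$\pi_j\theta_j\Phi(j)\lesssim1+\Sigma/M\qquad(t'\le j<t).\tag{4.6}$$

First suppose that $j$ is at distance more than $C_1R$ from $t'$ and $t$. By (4.1), we can choose $C_1$ so that every good $i\in(j,j+M]$ has $|c_i-c_{t'}|\ge R$ and $|c_t-c_i|\ge R$. Apply Lemma 3.2 at $i$, with scale $M$ and exponent $h$. It yields

$$\Phi(j)\lesssim\pi_j^{-2d'/h}(1+\Phi(i)),\qquad\theta_j\lesssim\pi_j^{-2b/h}\theta_i.$$

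As $2b+2d'\le h$, we get $\pi_j\theta_j\Phi(j)\lesssim\theta_i(1+\Phi(i))$. For large $H$ there are at least $M/2$ choices of $i$, all with $\theta_i\lesssim1$. Averaging over them gives (4.6).

Next suppose that $j$ is within $C_1R$ of $t'$ or $t$. Apply Lemma 3.2, with scale $R$ and exponent $d$, at a good stage within $O(R)$ above $j$. Then $\theta_j\lesssim\eta^b\pi_j^{-2b/d}$ and $\Phi(j)\lesssim\eta^{-2d'}\pi_j^{-2d'/d}$. So (4.6) holds again.

In (4.5), the good stages contribute at least $\Sigma/2$, and there are $O(m)$ bad ones. Hence $\Sigma\le Cm(1+\Sigma/M)$. Fixing $H\ge2C$ sufficiently large, we obtain $\Sigma\lesssim m$.

On the middle third $I'$ of $[t',t)$, the good stages have $\theta_j\gtrsim1$. For these stages, (4.6) now gives $\Phi(j)\lesssim1$. Since $|I'|\asymp T=m/\eta^2$, the interval $I'$ has all the properties required in $S(m,d')$. ∎

### 4.4 Proof of the lower bound.

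Start from $S(s,2\cdot64^n)$, where $s=\eta^{-(n+1)}$, and apply Lemma 4.2 $n$ times. We arrive at $S(R,2)$ with $R=1/\eta$.

Choose good $j,t\in I$ with $t-j\gtrsim R/\eta^2=\eta^{-3}$. Lemma 3.1, with (a) and (b), gives $|D_2(j,t)|\lesssim R^2$. By (c), $|\psi_2(j)|+|\psi_2(t)|\lesssim R^2$. The definition of $D_2$ then yields $t-j\lesssim R^2=\eta^{-2}$.

This is impossible as $\eta\to0$. The proof of Theorem 1.1 is complete. ∎

## 5 The lower bound in Theorem 1.2.

Consider a single step of a process of order five, with $s$ large. Put $n=\lceil\max(s-r,s^{3/5})\rceil$. It suffices to prove $n\gtrsim s^{2/3}$, and we may assume $n\le s^{2/3}$.

Put $v_j=2\psi_2(j)$. By (3.4),

$$Q:=\sum_j\pi_jv_j^2=2\sum_{\sigma_j=-1}\pi_jv_j^2,\tag{5.1}$$

and the last sum has at most $n$ terms. This is the identity behind Kraaijevanger's order barrier; we shall use it quantitatively.

1. *Moments.* Let $X$ be the sum of the signs of the visited stages, and let $N$ be their number. Put $Y=X-r$ and $\mu=\mathbb EY^2$. We have

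$$\mathbb E\exp\big(Yz-\tfrac12Nz^2+\tfrac13Xz^3-\tfrac14Nz^4\big)=1+O(z^5).$$

Comparing coefficients gives $\mu=\mathbb EN\in[r,s]$ and $\mathbb EY^4=6\mathbb EY^2N-3\mathbb EN^2-2\mu$. Hence

$$\kappa:=\mathbb EY^4-3\mu^2\le6(s-\mu)\mu\le6ns.\tag{5.2}$$

As $L=s-r-Y$, it follows that, for $t\ge2n$,

$$\mathbb P(L\ge t)\lesssim s^2/t^4,\qquad\mathbb E[L^2;L\ge t]\lesssim s^2/t^2.\tag{5.3}$$

Along the path $i_0>i_1>\cdots$, let $Y_\tau=\sigma_{i_1}+\dots+\sigma_{i_\tau}+c_{i_\tau}-r$, where $\sigma_0=c_0=0$. Let $N_\tau$ be the number of stages among $i_1,\dots,i_\tau$. Since $v_i=\operatorname{Var}_iX-\mathbb E_iN$, both $Y_\tau$ and $Y_\tau^2+v_{i_\tau}-N_\tau$ are martingales. For stopping times $\alpha\le\beta$, therefore,

$$v_{i_\alpha}=\mathbb E\big[v_{i_\beta}+(Y_\beta-Y_\alpha)^2-(N_\beta-N_\alpha)\ \big|\ \mathcal F_\alpha\big].\tag{5.4}$$

2. *Regular states.* Let $H$ be a large integer, to be fixed in Part 5. Until then, implied constants are independent of $H$. Put $M=32Hn$, and define the windows $W_w=((w-1)M,wM]$ and the numbers

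$$V_w^2=\frac1{Hn}\sum_{j\in W_w}\pi_jv_j^2.$$

Call a stage $j\in W_w$ *regular* if $\pi_j\ge\frac12$ and $|v_j|\le V_w$. The states $0$ and $s+1$, where $v=0$, also count as regular.

Each window has at most $2n+2Hn\le M/8$ irregular stages. So at least half of the stages in any interval of length $\ge M$ are regular.

3. *Four independent paths.* Take four independent paths from $s+1$. Call a regular state a *cut* if it lies on all four. Consecutive cuts $j<i$ bound a *segment* $e$, of length $|e|=i-j$.

For path $\nu$, let $Y_e^\nu$ be the increment of the martingale $Y_\tau$ across $e$, and let $L_e^\nu$ be the loss strictly inside $e$. Regular states $i\ge1$ have $i-1-c_i=\mathbb E_iL\in[0,2n]$. It follows that

$$Y_e^\nu+L_e^\nu=i-j-1+\sigma_j+c_j-c_i\quad\text{is independent of }\nu\text{, and has modulus at most }4n.\tag{5.5}$$

Put $Z_e=\sum_\nu\mathrm i^\nu Y_e^\nu$, where $\mathrm i^2=-1$. Given the cuts, the $Z_e$ are independent. The law of each is invariant under multiplication by $\mathrm i$, as one sees by permuting the paths cyclically inside $e$. Computing the moments of $\sum_eZ_e$ in two ways gives

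$$\mathbb E\sum_e|Z_e|^2=4\mu,\qquad\mathbb E\sum_eZ_e^4=4\kappa.\tag{5.6}$$

We want to bound $\mathcal M=\mathbb E\sum_e(Y_e^1)^4$. There are absolute constants $\vartheta>0$ and $C$ such that, for real $t_1,\dots,t_4$,

$$\operatorname{Re}\Big(\sum_\nu\mathrm i^\nu t_\nu\Big)^4\ge\frac12\sum_\nu t_\nu^4-C{\sum}'\,t_\nu^2t_{\nu'}^2.\tag{5.7}$$

Here $\sum'$ runs over the pairs $\nu\ne\nu'$ for which $|t_\nu|$ and $|t_{\nu'}|$ are both at least $\vartheta\max_l|t_l|$. Indeed, if there is no such pair, one term dominates the sum on the left. Otherwise $\sum'$ is comparable to $\max_l t_l^4$.

Call $e$ *long* if $|e|>M$, and *short* otherwise. Every regular stage inside a segment is missed by some path. So a long segment has $\max_\nu L_e^\nu\ge|e|/16$. Taking $H\ge8/\vartheta$, we get from (5.5)

$$\max_\nu|Y_e^\nu|\ge|e|/32\ge8n/\vartheta\qquad(e\text{ long}).\tag{5.8}$$

Apply (5.7) with $t_\nu=Y_e^\nu$. In a long segment, each path occurring in $\sum'$ has $L_e^\nu\ge|Y_e^\nu|/2\ge4n$. By independence and (5.3), the expected total of $\sum'$ over long segments is bounded by a constant times

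$$\big(\mathbb E[L^2;L\ge4n]\big)^2\lesssim s^4/n^4\le sn.$$

With (5.2) and (5.6), this gives

$$\mathcal M\lesssim sn+\mathbb E\sum_{e\text{ short}}(Y_e^1)^2(Y_e^2)^2.\tag{5.9}$$

4. *Short segments.* Let $J_w$ be the first regular state $\le wM$ on a path, with $J_w=0$ for $w\le0$. Let $U_w$ be the second moment of the increment of $Y_\tau$ between the visits to $J_w$ and $J_{w-2}$.

If $J_w\in W_{w-l}$ with $l\ge1$, then $L\ge lM/2$. By (5.3), this has probability $O(l^{-4})$. So (5.4) gives

$$U_w\lesssim M+\sum_{l\ge0}(1+l)^{-4}V_{w-l}.$$

By Young's convolution inequality, $\sum_wU_w^2\lesssim sM+Q/(Hn)$.

On each path, a short segment with upper end in $W_w$ lies between $J_w$ and $J_{w-2}$. By Doob's inequality, all the corresponding $(Y_e^1)^2$ are bounded by one function of path 1 with mean at most $16U_w$.

Given paths 1, 3 and 4, the visits of path 2 to the cuts are stopping times. By orthogonality of martingale increments, the conditional mean of $\sum(Y_e^2)^2$ over these segments is at most $U_w$. Thus (5.9) yields

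$$\mathcal M\lesssim sM+Q/(Hn).\tag{5.10}$$

5. *The downwind stages.* Fix a stage $j$, and condition on paths 2, 3 and 4. On the event that path 1 visits $j$, let $\alpha$ be the time of this visit. Let $\beta$ be the time of its next visit to a cut, and let $e$ be the segment ending there. Squaring (5.4) gives

$$\pi_jv_j^2\le3\,\mathbb E\big[v_{i_\beta}^2+(Y_\beta-Y_\alpha)^4+|e|^2;\ \text{path 1 visits }j\big].$$

We bound the three terms in turn.

- Since $i_\beta$ is regular, $v_{i_\beta}^2\le Q/(Hn)$.
- Since $Y_\beta-Y_\alpha=Y_e^1-\mathbb E[Y_e^1\mid\mathcal F_\alpha]$, the second term contributes at most $16\mathcal M$.
- By (5.8), the third term contributes $O(M^2+\mathcal M)$.

With (5.10), we obtain $\pi_jv_j^2\lesssim Q/(Hn)+sM$. Inserting this in (5.1) gives $Q\le C(Q/H+nsM)$.

Now fix $H\ge\max(2C,8/\vartheta)$. Then $Q\lesssim n^2s$, and (5.10) gives $\mathcal M\lesssim sn$.

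6. *Conclusion.* By (5.5), $|Z_e|\le\sum_\nu L_e^\nu$, so that $\mathbb E\sum_e|Z_e|\le4n$. From (5.6) and Hölder's inequality,

$$4r\le\mathbb E\sum_e|Z_e|^2\le\Big(\mathbb E\sum_e|Z_e|\Big)^{2/3}\Big(\mathbb E\sum_e|Z_e|^4\Big)^{1/3}\lesssim n^{2/3}(sn)^{1/3}.$$

As $r\ge s/2$, we conclude that $n\gtrsim s^{2/3}$. This completes the proof of Theorem 1.2. ∎

## 6 Open questions and final remarks.

Every stage with $\sigma_j=-1$ contributes at least one to $\mathbb EL=s-r$. The methods of Section 2 therefore evaluate $\tilde F$ in a vanishing fraction of their stages. They serve to establish growth rates, and we make no claim that they are competitive for small $s$.

We do not know whether $\log(s-c_{s,p})/\log s$ has a limit $\alpha_p$ for $p\ge6$. For $p=6$ and $p=7$, all its limit points lie in $[2/3,3/4]$, by Theorem 1.2 and the value $\beta=4$ in Section 2.3. If the limits exist, Theorem 1.1 leaves open whether $(1-\alpha_p)\log_2p$ converges as $p\to\infty$. Its limit points would lie in $[1,12]$.

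Our lower bounds concern explicit processes, in which a path visits each stage at most once. It is natural to ask whether a similar logarithmic law holds for diagonally implicit methods with sign indicators, with the gap measured from $2s$.
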